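# Exact Optimality of the Maximum-likelihood Filter with Quantized Measurements, and Its Cost in Bits

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum-likelihood (ML) filter replaces the likelihood of the current measurements by a Gaussian function of the state. For quantized sensors, this is known to be accurate as the number of nodes tends to infinity. In this paper we ask whether it can be exact for a fixed number of nodes, and at what bit rate. Finite alphabets never suffice, but randomized quantizers with countable alphabets do, without feedback or shared dither. Suppose the quantizer input is an $m$-dimensional Gaussian vector with covariance $S$, and every likelihood must be Gaussian with covariance at most $V$. We show that the least output entropy is
$$\tfrac12\log\det(I+V^{-1}S)+\tfrac12\operatorname{tr}\big(S(S+V)^{-1}\big)+o(m)$$
nats as $m\to\infty$, uniformly in $S$ and $V$. The first term is Shannon's rate, and the second is the price of exactness. For one quantizer serving all Gaussian inputs, the best worst-case price is $m/2+O(\log m)$ nats. For scalar sensors it lies between $0.72$ and $1.55$ bits.

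**Keywords:** sensor networks, Bayesian tracking, quantization, rate-distortion theory.

## 1. INTRODUCTION

The nodes of a sensor network have limited bandwidth, so their measurements reach the fusion center in quantized form. Quantization normally destroys the Gaussian posterior on which the Kalman filter relies. The true posterior then needs a description whose size grows with time [Sukhavasi and Hassibi, 2013], and practical filters approximate it [Ribeiro et al., 2006]. One such filter is the ML filter of [Wang et al., 2012]. It fits a Gaussian function to the likelihood at its maximum and then performs a Kalman update. In [Marelli and Fu, 2014] and [Marelli et al., 2015] this fit was shown to become exact as the number of nodes grows, with quantized sensors as a case study.

Two other lines of work keep part of the Gaussian structure. The stochastic event trigger of [Han et al., 2015], which is the closest precedent, stays silent with a probability that is a Gaussian function of the measurement. Its posterior is exactly Gaussian, but each transmission is a real vector. Dithered quantizers have finite rate [Stavrou et al., 2018], and can even have a Gaussian error [Hegazy and Li, 2022]. However, they need shared randomness, and the posterior given the message and the dither is not Gaussian.

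In this paper we ask whether a sensor with finite rate can have a likelihood that is exactly Gaussian for *every* message, and how many extra bits this takes. To our knowledge, this has not been asked before. We give a lower bound on the rate in every dimension, and constructions which match it to leading order as the dimension grows. The price of exactness is, to that order, at most half a nat per dimension and at most Shannon's rate itself. We also give an explicit scalar quantizer. With these sensors, and a measurement matrix of full column rank, the ML filter equals the Bayesian tracker at all times, however few nodes there are.

Several ingredients come from elsewhere. Expanding a positive function as a positive series of narrow kernels is a classical idea; see [Hayman and Lyons, 1990] for Poisson kernels. Our contribution lies in the entropy of such expansions and their use in filtering. Nearly constant lattice sums of Gaussians appear in [Maz'ya and Schmidt, 2007] and [Ling et al., 2014]. Covering most of a distribution from below and repairing the rest at a small cost is the splitting technique of exact common information [Kumar et al., 2014, Li and El Gamal, 2017, Yu and Tan, 2020]. Remark 6 compares our formula with that theory.

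Section 2 states the problem, and Section 3 contains the main results and their proofs. Section 4 applies them to tracking, Section 5 works out the scalar quantizer, and Section 6 concludes. Two lemmas are deferred to Appendix A.

*Notation:* The density of $\mathcal N(\mu,\Sigma)$ is $g_{\mu,\Sigma}$, and $\varphi_s=g_{0,sI}$. A *Gaussian function* with covariance $\Sigma>0$ is a positive multiple of some $g_{\mu,\Sigma}$. Matrix inequalities are in the semidefinite order, and $*$ is convolution. Entropy $H$ and mutual information $\mathcal I$ are in nats. A lattice $\Lambda\subset\mathbb R^m$ has covolume $|\Lambda|$, dual $\Lambda^*$ and *flatness factor*
$$\epsilon_\Lambda(\tau)=\sum_{\xi\in\Lambda^*\setminus\{0\}}e^{-2\pi^2\tau\|\xi\|^2}.$$

## 2. PROBLEM DESCRIPTION

The state $x(t)\in\mathbb R^d$ and the output $y_n(t)$ of node $n=1,\dots,N$ obey
$$x(t+1)=Ax(t)+w(t),\tag{1}$$
$$y_n(t)=\mathcal Q_n[z_n(t)],\qquad z_n(t)=C_nx(t)+v_n(t)\in\mathbb R^{m_n}.\tag{2}$$
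Here $x(0)\sim\mathcal N(0,P)$, $w(t)\sim\mathcal N(0,R)$ and $v_n(t)\sim\mathcal N(0,\Gamma_n)$, with $P,R,\Gamma_n>0$. The quantizers $\mathcal Q_n$ have countable alphabets and may use private random numbers. All these sources of randomness are independent, across nodes and across time. The matrix $C$ obtained by stacking the $C_n$ has full column rank. We write $Y(t)=(y_1(t),\dots,y_N(t))$ and $\mathbf Y_t=(Y(0),\dots,Y(t))$.

Let $L_t(x)=\mathcal P(Y(t)\mid x(t)=x)$, and put
$$\mu(t)=\arg\max_xL_t(x),\qquad \Sigma(t)=-\big[\nabla^2\log L_t(\mu(t))\big]^{-1}.$$

**Maximum likelihood filter:** Start from $\mu_{0|-1}=0$ and $\Sigma_{0|-1}=P$.

*Update:*
$$\Sigma_{t|t}^{-1}=\Sigma_{t|t-1}^{-1}+\Sigma(t)^{-1},\qquad \mu_{t|t}=\Sigma_{t|t}\big(\Sigma_{t|t-1}^{-1}\mu_{t|t-1}+\Sigma(t)^{-1}\mu(t)\big).\tag{3}$$

*Prediction:*
$$\mu_{t+1|t}=A\mu_{t|t},\qquad \Sigma_{t+1|t}=A\Sigma_{t|t}A^T+R.\tag{4}$$

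For a Gaussian prediction, (3) is Bayes' rule if and only if
$$L_t(x)=a(t)\,e^{-\frac12(x-\mu(t))^T\Sigma(t)^{-1}(x-\mu(t))}\quad\text{for all }x,\tag{5}$$
with some $a(t)>0$. Hence, if (5) holds for every outcome, the ML filter is the Bayesian tracker. In [Marelli and Fu, 2014], (5) is an approximation for large $N$. We want it to be an identity.

**Definition 1.** An *exact quantizer* on $\mathbb R^m$ is a countable family of Gaussian functions $p_k$, with centers $\mu_k$ and covariances $\Sigma_k$, such that
$$\sum_kp_k(z)=1\quad\text{for all }z\in\mathbb R^m.$$
On input $z$, its output $K$ equals $k$ with probability $p_k(z)$. It has *resolution* $V>0$ if $\Sigma_k\le V$ for all $k$.

Resolution $V$ means that every output is at least as informative as the analog measurement $z+e$, with $e\sim\mathcal N(0,V)$. For an input $z\sim\mathcal N(z_0,S)$ with $S>0$, define
$$\mathcal R(S,V)=\tfrac12\log\det(I+V^{-1}S),\qquad \Delta(S,V)=\tfrac12\operatorname{tr}\big(S(S+V)^{-1}\big).$$
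The first quantity equals $\mathcal I(z;z+e)$. It is also Shannon's rate for describing $z$ with error covariance $(S^{-1}+V^{-1})^{-1}$.

Let $H^\star(S,V)$ be the infimum of $H(K)$ over exact quantizers of resolution $V$. Our problem is to determine $H^\star$. All three quantities are invariant under invertible affine changes of $z$.

## 3. MAIN RESULT

We first show that an infinite alphabet and randomization cannot be avoided.

**Proposition 2.**

(a) An exact quantizer has infinitely many distinct covariances $\Sigma_k$. In particular, no network with finite alphabets satisfies (5) for every outcome.

(b) Apply a possibly randomized quantizer to $z=u+v$, with $v\sim\mathcal N(0,\Gamma)$ and $\Gamma>0$. If the probability of an output is a Gaussian function of $u$, then its probability given $z$ is almost everywhere a Gaussian function of $z$. In particular, the quantizer is not deterministic.

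*Proof.* (a) Suppose there are finitely many covariances, and restrict the $p_k$ to a line. The restrictions have a smallest variance $\tau$. Hence $1=\omega*\varphi_\tau$ on $\mathbb R$, for a positive measure $\omega$ with an atom. Lebesgue measure satisfies the same equation. The equation determines the two-sided Laplace transform of $e^{-y^2/2\tau}\omega(dy)$, and hence determines $\omega$. This is a contradiction. A network satisfying (5) is itself an exact quantizer on $\mathbb R^d$, which gives the second claim.

(b) Let $q(z)$ be the probability given $z$, so that $q*g_{0,\Gamma}=c\,g_{\mu,T}$. Then $q$ is integrable, and its Fourier transform is $c\,e^{-i\xi^T\mu-\xi^T(T-\Gamma)\xi/2}$. The Riemann–Lebesgue lemma forces $T>\Gamma$, so $q=c\,g_{\mu,T-\Gamma}$ almost everywhere. ∎

The main results are the following three theorems.

**Theorem 3.** Apply an exact quantizer to $z\sim\mathcal N(z_0,S)$, and let $D_k=(S^{-1}+\Sigma_k^{-1})^{-1}$ be the posterior covariance given $K=k$. Then
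$$H(K)\ge\mathcal I(z;K)+\tfrac12\,\mathcal E\operatorname{tr}(I-S^{-1}D_K).\tag{6}$$
If the quantizer has resolution $V$, then
$$H(K)\ge\mathcal R(S,V)+\Delta(S,V).\tag{7}$$

**Theorem 4.** For every $m$ and $V>0$, there is an exact quantizer of resolution $V$ such that, for all Gaussian inputs $\mathcal N(z_0,S)$,
$$H(K)\le\mathcal R(S,V)+c_m.\tag{8}$$
Here $c_1=1.07$, and $c_m=m/2+2\log m+c_0$ for $m\ge2$, with $c_0$ an absolute constant. No exact quantizer of resolution $V$ satisfies (8) for all Gaussian inputs with a constant smaller than $m/2$.

**Theorem 5.** There is a sequence $\eta_m\to0$ such that, for all $m\times m$ matrices $S,V>0$,
$$0\le H^\star(S,V)-\mathcal R(S,V)-\Delta(S,V)\le m\,\eta_m.\tag{9}$$

The quantizer of Theorem 4 does not depend on the input distribution, whereas those of Theorem 5 are tuned to it.

**Remark 6.** If $\gamma_1,\dots,\gamma_m$ are the eigenvalues of $V^{-1}S$, then
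$$\mathcal R+\Delta=\sum_if(\gamma_i),\qquad f(\gamma)=\frac12\log(1+\gamma)+\frac{\gamma}{2(1+\gamma)}.$$
Thus $\Delta\le\min\{m/2,\mathcal R\}$. Exactness costs half a nat per dimension at high resolution, and doubles the rate at low resolution.

For $\gamma=2r/(1-r)$, the value $f(\gamma)$ equals the exact common information of a Gaussian pair with correlation $r$. That value was obtained as an upper bound in [Yu and Tan, 2020] and shown to be tight in [Yu, 2026]. That problem requires the conditional laws to be products. Its codes use truncation and dyadic cubes, and do not give Gaussian posteriors.

*Proof of Theorem 3.* We may take $z_0=0$ and $S=I$. Let $P_k=\mathcal P(K=k)$, and let $\zeta_k$ be the posterior mean. By Bayes' rule,
$$p_k(z)=P_k\,g_{\zeta_k,D_k}(z)/g_{0,I}(z).\tag{10}$$
Since $p_k(\zeta_k)\le1$,
$$\log(1/P_k)\ge-\tfrac12\log\det D_k+\tfrac12\|\zeta_k\|^2.$$
The first term on the right has mean $\mathcal I(z;K)$, and $\mathcal E\|\zeta_K\|^2=m-\mathcal E\operatorname{tr}D_K$. This gives (6), whose right side is the mean of $-\frac12\log\det D_K+\frac12\operatorname{tr}(I-D_K)$. This expression is decreasing in $D_K$, and $D_K\le(I+V^{-1})^{-1}$, so (7) follows. ∎

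The last expression is also convex in $D_K$. Hence (7) remains true if we only require $\mathcal ED_K\le(S^{-1}+V^{-1})^{-1}$. Shared randomness $U$ independent of $z$ does not help either. If the quantizer is exact for each value of $U$, the same bound holds for $H(K\mid U)$.

*Proof of Theorem 4.* The last claim follows from (7), since $\Delta(S,V)\to m/2$ as $S$ grows. For the construction, take $V=I$.

**Step 1: The quantizer.** Choose $s\in(0,1)$, $\epsilon\in(0,1/4]$ and a lattice $\Lambda$ with $\epsilon_\Lambda(1-s)\le\epsilon$. By Lemma 9(a),
$$F(z)=\frac{|\Lambda|}{1+\epsilon}\sum_{\lambda\in\Lambda}\varphi_{1-s}(z-\lambda)\le1.$$
The function $(1-\epsilon)F*\varphi_s$ is the sum of the Gaussian functions
$$p_\lambda(z)=c\,|\Lambda|\,\varphi_1(z-\lambda),\qquad c=\frac{1-\epsilon}{1+\epsilon}.\tag{11}$$
Lemma 10, with $\beta=\epsilon$, completes these to an exact quantizer of resolution $I$. We have $\sum_\lambda p_\lambda\ge c(1-\epsilon)\ge1-3\epsilon$. Hence the added outputs have total probability $\alpha\le3\epsilon$, for every input.

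**Step 2: Its entropy.** Let $T=S+I$ and $Q(\lambda)=\frac12(\lambda-z_0)^TT^{-1}(\lambda-z_0)$. Output $\lambda$ has probability $P_\lambda=c|\Lambda|g_{z_0,T}(\lambda)$, so
$$\sum_\lambda P_\lambda\log\frac1{P_\lambda}=(1-\alpha)\Big[\mathcal R(S,I)+\log\frac{(2\pi)^{m/2}}{c|\Lambda|}\Big]+\sum_\lambda P_\lambda Q(\lambda).$$
The logarithm in the bracket is nonnegative, because $p_\lambda(\lambda)\le1$. By Lemma 9(b), the last sum is at most $m/2+\epsilon/(es)$.

Now add the contribution (A.2) of the other outputs, and use $\mathcal R(S,sI)\le\mathcal R(S,I)+\frac m2\log\frac1s$. The terms in $\mathcal R(S,I)$ have total weight one. What remains of (A.2) is increasing in $\alpha$, so we may replace $\alpha$ by $3\epsilon$ there. We obtain
$$\begin{aligned}H(K)-\mathcal R(S,I)\le{}&\frac m2+\log\frac{(2\pi)^{m/2}}{c|\Lambda|}+\frac\epsilon{es}\\&+3\epsilon\Big[m\Big(2+\frac12\log\frac1s+\frac12\log\log\frac{48m}\epsilon\Big)+3\log\frac1{3\epsilon}+6\Big].\end{aligned}\tag{12}$$

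**Step 3: The parameters.** For $m\ge2$, take $s=1/m$ and $\epsilon=1/m^2$. Lemma 9(c) gives an admissible lattice with $|\Lambda|=\epsilon(2\pi(1-s))^{m/2}$. The second term of (12) is then $2\log m+O(1)$, and the later terms are bounded. The case $m=1$ is evaluated in Section 5. ∎

*Proof of Theorem 5.* The lower bound is (7). For the upper bound, Steps 1 to 3 treat $V$ proportional to $S$, and Step 4 treats the general case. Fix $0<\delta<\theta<1$ and put $\kappa=\theta-\delta$. In Steps 1 to 3, the constants in $O(\cdot)$ may depend on the fixed parameters, but not on $m$.

**Step 1: A continuous mixture of flattened Gaussians.** There is a random variable $\rho\ge0$ such that, with an independent $\chi^2_{m-1}$,
$$\rho^2+\kappa\chi^2_{m-1}\ \overset{d}{=}\ (1-\delta)\chi^2_m.\tag{13}$$
This is the self-decomposability of the gamma law. Explicitly, the required transform $\mathcal Ee^{-t\rho^2}$ is
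$$(1+2\kappa t)^{-1/2}\exp\Big(-\frac m2\int_0^\infty(1-e^{-ty})\,\frac{e^{-y/(2(1-\delta))}-e^{-y/(2\kappa)}}{y}\,dy\Big).$$
Since $\kappa<1-\delta$, it belongs to $\kappa\chi_1^2$ plus an independent compound Poisson variable. From (13), $\mathcal E\rho^2=m(1-\theta)+\kappa$ and $\operatorname{Var}\rho^2\le2m$. By Chebyshev's inequality, the event
$$\mathcal T=\{\rho^2\le m(1-\theta+\delta)\}$$
has probability $1-O(1/m)$.

Let $u$ be uniform on the unit sphere and independent of $\rho$. Given $(\rho,u)$, add to $\rho u$ a centered Gaussian vector with covariance $\kappa(I-uu^T)$. The result is rotation invariant and its squared norm has the law (13), so it is $\mathcal N(0,(1-\delta)I)$. Adding independent $\mathcal N(0,\delta I)$ noise gives
$$g_{0,I}=\mathcal E\,g_{\rho u,D_u},\qquad D_u=\theta(I-uu^T)+\delta uu^T.$$

**Step 2: A finite family.** Let $\ell=g_{\rho u,D_u}/g_{0,I}$ on $\mathcal T$, and $\ell=0$ otherwise. Then $\mathcal E\ell(z)\le1$ for every $z$.

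On $\mathcal T$, $\ell$ is a Gaussian function with inverse covariance $D_u^{-1}-I$, so its covariance is at most $\frac\theta{1-\theta}I$. Its center is $\rho u/(1-\delta)$. Its maximum is
$$\theta^{-(m-1)/2}\delta^{-1/2}e^{\rho^2/(2(1-\delta))}\le B:=\theta^{-m/2}\delta^{-1/2}\exp\frac{m(1-\theta+\delta)}{2(1-\delta)}.$$
Therefore $\ell$ is Lipschitz with constant $B/\sqrt\delta$. Since $\log B=O(m)$, we also have $\ell\le1$ outside a fixed ball of radius $O(\sqrt m)$.

Let $\bar\ell$ be the average of $M=\lceil m^5B\rceil$ independent copies of $\ell$. For each $z$, the Chernoff bound gives
$$\mathcal P\big(\bar\ell(z)>1+1/m\big)\le e^{-M/(3m^2B)}\le e^{-m^3/3}.$$
The ball has a net of mesh $\sqrt\delta/(mB)$ with $e^{O(m^2)}$ points. Hence $\sup_z\bar\ell(z)\le1+2/m$ with probability tending to one.

Also, $\int\bar\ell\,g_{0,I}$ is the fraction of copies for which $\mathcal T$ occurs. By Markov's inequality, it is $1-O(1/m)$ with probability at least $1/2$. For large $m$, fix a realization with both properties, and put $F=\bar\ell/(1+2/m)$. Then $F$ is a sum of at most $M$ Gaussian functions, and
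$$F\le1,\qquad\int F\,g_{0,I}=1-O(1/m).$$

**Step 3: Completion.** Fix $s\in(0,1)$. By Lemma 10 with $\beta=1/m$, the terms of $(1-\beta)F*\varphi_s$ extend to an exact quantizer of resolution $(\frac\theta{1-\theta}+s)I$. Apply it to $z\sim\mathcal N(0,(1-s)I)$. The added outputs have probability
$$\alpha=1-(1-\beta)\int F\,g_{0,I}=O(1/m).$$
By (A.2), they contribute $O(\log\log m)$ to the entropy. The other outputs contribute at most $\log M+1$. Thus $H(K)\le\log B+O(\log m)$.

Given $\gamma>0$ and a small $s$, choose $\theta$ so that $\frac\theta{1-\theta}+s=(1-s)/\gamma$. After rescaling the input,
$$\limsup_{m\to\infty}\frac{H^\star(I,\gamma^{-1}I)}m\le\frac12\log\frac1\theta+\frac{1-\theta+\delta}{2(1-\delta)}.$$
Let $\delta\to0$ and then $s\to0$, so that $\theta\to1/(1+\gamma)$. We conclude that
$$\limsup_{m\to\infty}\frac{H^\star(I,\gamma^{-1}I)}m\le f(\gamma).\tag{14}$$

**Step 4: General $S$ and $V$.** We may take $S=I$ and $V=\operatorname{diag}(1/\gamma_i)$. Exact quantizers acting independently on blocks of coordinates form an exact quantizer, and their entropies add.

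Fix an integer $L\ge1$. Round each $\gamma_i\le L$ up to a multiple of $1/L$, which only makes the resolution finer. Since $0<f'\le1$, this increases $f(\gamma_i)$ by at most $1/L$. Group the coordinates by rounded value, into at most $L^2$ blocks. By (14), and the finiteness given by Theorem 4, a block of size $n$ and value $\gamma$ can be quantized with entropy at most $n(f(\gamma)+1/L)+b_L$. Here $b_L$ depends only on $L$.

On the coordinates with $\gamma_i>L$, use Theorem 4. For these, $\frac12\log(1+\gamma_i)+\frac12\le f(\gamma_i)+1/L$. Altogether,
$$H^\star(S,V)\le\sum_if(\gamma_i)+\frac{2m}L+L^2b_L+2\log m+O(1),$$
with an absolute constant in the last term. Since $L$ is arbitrary, (9) follows. ∎

**Remark 7.** Non-spherical likelihoods are necessary in Theorem 5. Let $S=I$, $V=\gamma^{-1}I$ and $\theta=1/(1+\gamma)$. Suppose that $D_k=\theta_kI$ with $\theta_k\le\theta$. Maximizing (10) over $z$ gives
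$$\log\frac1{P_k}\ge\frac m2\log\frac1{\theta_k}+\frac{\|\zeta_k\|^2}{2(1-\theta_k)}.$$
The variable $\|\zeta_K\|^2+m\theta_K=\mathcal E\{\|z\|^2\mid K\}$ has mean $m$ and variance at most $2m$. Hence
$$H(K)\ge\mathcal R(S,V)+\frac m2-\frac{\sqrt{m/2}}{1-\theta}.$$
So, as $m\to\infty$ with $\gamma$ fixed, spherical likelihoods pay the full half nat per dimension, even when the input distribution is known.

## 4. CASE STUDY: TRACKING WITH EXACT QUANTIZERS

We return to the network (1)–(2). Choose resolutions $V_n>0$, and let $V$ and $\Gamma$ be the block diagonal matrices formed from the $V_n$ and the $\Gamma_n$. As a benchmark, consider the Kalman filter for the analog measurements $z_n(t)+e_n(t)$, with independent noises $e_n(t)\sim\mathcal N(0,V_n)$. Denote its covariances by $\tilde\Sigma_{t|t}$ and $\tilde\Sigma_{t|t-1}$.

**Theorem 8.** Let node $n$ use the quantizer of Theorem 4 with resolution $V_n$. Then, for every $A$ and $t$:

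(a) The ML filter equals the Bayesian tracker, that is, $x(t)$ given $\mathbf Y_t$ is $\mathcal N(\mu_{t|t},\Sigma_{t|t})$.

(b) For every outcome, $\Sigma_{t|t}\le\tilde\Sigma_{t|t}\le(C^T(\Gamma+V)^{-1}C)^{-1}$.

(c) The entropy of the messages satisfies
$$H(Y(t)\mid\mathbf Y_{t-1})\le\mathcal R\big(C\tilde\Sigma_{t|t-1}C^T+\Gamma,\,V\big)+\sum_nc_{m_n}.$$

Conversely, every network with countable alphabets that satisfies (5) for every outcome has
$$H(Y(t)\mid\mathbf Y_{t-1})\ge\mathcal I(x(t);Y(t)\mid\mathbf Y_{t-1})+\tfrac12\,\mathcal E\operatorname{tr}\big(I-\Sigma_{t|t-1}^{-1}\Sigma_{t|t}\big).$$

*Proof.* If node $n$ outputs $k$, its likelihood is
$$\int p_k(z)\,g_{C_nx,\Gamma_n}(z)\,dz\ \propto\ g_{\mu_k,\Sigma_k+\Gamma_n}(C_nx).$$
The product over the nodes has the form (5), with $\Sigma(t)^{-1}\ge C^T(\Gamma+V)^{-1}C>0$. This gives (a). Claim (b) follows by induction, since the covariance recursions in (3) and (4) are monotone.

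For (c), process the nodes one at a time. Given $\mathbf Y_{t-1}$ and $y_1(t),\dots,y_{n-1}(t)$, the vector $z_n(t)$ is Gaussian. By the same monotonicity, its covariance is at most the corresponding covariance $\tilde S_n$ of the benchmark. By (8), the conditional entropy of $y_n(t)$ is at most $\mathcal R(\tilde S_n,V_n)+c_{m_n}$. The matrices $\tilde S_n+V_n$ are the successive Schur complements of $C\tilde\Sigma_{t|t-1}C^T+\Gamma+V$, so the terms $\mathcal R(\tilde S_n,V_n)$ add up as claimed.

The converse is (6), applied conditionally on $\mathbf Y_{t-1}$ to the whole network, viewed as one exact quantizer on $\mathbb R^d$. ∎

The quantizers in Theorem 8 are fixed and memoryless, and by (b) the rate in (c) is bounded uniformly in time. Approaching that rate with variable-length codes uses the earlier messages, which are available to a single node or on a broadcast channel. In that setting, a node can also tune its quantizer to the current prediction. By Theorem 5 and the monotonicity of $f$, this replaces $c_{m_n}$ by $\Delta(\tilde S_n,V_n)+o(m_n)$.

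## 5. NUMERICAL EXAMPLE

The sensors in the case study of [Marelli and Fu, 2014] are scalar, so we evaluate (12) for $m=1$. Choose units in which $V=1$, and take
$$\Lambda=\tfrac32\mathbb Z,\qquad s=\tfrac1{20},\qquad\epsilon=\tfrac1{2000}.$$
These values are admissible, because
$$\epsilon_\Lambda(0.95)\le2\sum_{n\ge1}e^{-8.33n^2}<4.9\cdot10^{-4}.$$

On input $z$, the quantizer outputs $\lambda\in\frac32\mathbb Z$ with probability $\frac{1999}{2001}\cdot\frac32\,\varphi_1(z-\lambda)$. With the remaining probability, which is at most $0.0015$, it outputs a point of one of the finer grids of Lemma 10. The likelihood on grid $j$ has variance $2^{-j}/20$. The fusion center treats the reported point as an analog measurement, with the reported variance added to that of the sensor noise.

The four terms of (12) are at most $0.5$, $0.515$, $0.004$ and $0.046$. Their sum is below $1.07$, which completes the proof of Theorem 4. The best worst-case price for a scalar sensor therefore lies between $0.5$ and $1.07$ nats, and hence between $0.72$ and $1.55$ bits per sample.

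## 6. CONCLUSION

With suitably randomized quantizers, the ML filter is exactly the Bayesian tracker for a fixed number of nodes and at a finite rate. For one measurement update, the extra entropy is $\frac12\operatorname{tr}(S(S+V)^{-1})$, up to $o(m)$. Several questions remain. We have not found the exact price in any fixed dimension, and our high-dimensional quantizers rest on random choices rather than efficient algorithms. Our converse also applies to one update at a time, so it does not identify the best schedule of resolutions over a long horizon.

## Appendix A. LEMMAS

**Lemma 9.** Let $\Lambda\subset\mathbb R^m$ be a lattice, and let $u\in\mathbb R^m$.

(a) If $T\ge\tau I$, then $\big|\,|\Lambda|\sum_{\lambda\in\Lambda}g_{u,T}(\lambda)-1\big|\le\epsilon_\Lambda(\tau)$.

(b) If $T\ge I$, $0<s<1$ and $Q(\lambda)=\frac12(\lambda-u)^TT^{-1}(\lambda-u)$, then
$$|\Lambda|\sum_{\lambda\in\Lambda}g_{u,T}(\lambda)Q(\lambda)\le\frac m2+\Big(\frac m2+\frac1{es}\Big)\epsilon_\Lambda(1-s).$$

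(c) For $m\ge2$ and $\epsilon,\tau>0$, some lattice has $|\Lambda|=\epsilon(2\pi\tau)^{m/2}$ and $\epsilon_\Lambda(\tau)\le\epsilon$.

*Proof.* Put $a=2\pi^2\xi^TT\xi$. The Fourier transforms of $g_{u,T}$ and $g_{u,T}Q$ at $\xi$ have moduli $e^{-a}$ and $|m/2-a|e^{-a}$. Claims (a) and (b) follow from Poisson summation, using $ae^{-a}\le e^{-(1-s)a}/(es)$ for (b).

For (c), we argue as in [Ling et al., 2014]. By the mean value theorem of [Siegel, 1945], if $m\ge2$ and $h$ is integrable, the average of $\sum_{\xi\ne0}h(\xi)$ over lattices of covolume $v$ is $v^{-1}\int h$. Apply this to $\Lambda^*$, with $h(\xi)=e^{-2\pi^2\tau\|\xi\|^2}$. The average of $\epsilon_\Lambda(\tau)$ is then $|\Lambda|(2\pi\tau)^{-m/2}=\epsilon$. ∎

**Lemma 10.** Let $F:\mathbb R^m\to[0,1]$ be measurable, $s>0$ and $0<\beta\le1/2$. There are countably many Gaussian functions $p_k$, with covariances at most $sI$, such that
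$$(1-\beta)F*\varphi_s+\sum_kp_k=1\quad\text{on }\mathbb R^m.\tag{A.1}$$
Moreover, for every Gaussian input $z\sim\mathcal N(z_0,S)$, the numbers $P_k=\mathcal Ep_k(z)$ and $\alpha=\sum_kP_k$ satisfy
$$\sum_kP_k\log\frac1{P_k}\le\alpha\Big[\mathcal R(S,sI)+m\Big(2+\frac12\log\log\frac{48m}\beta\Big)+3\log\frac1\alpha+6\Big].\tag{A.2}$$

*Proof.* **Step 1: The grids.** For $j\ge1$, put
$$s_j=2^{-j}s,\quad b_j=2^{1-j}\beta,\quad L_j=\log\frac{48m}{b_j},\quad h_j^2=\frac{2\pi^2s_j}{3L_j},\quad\Lambda_j=h_j\mathbb Z^m.$$
With $q=e^{-L_j}$,
$$\epsilon_j:=\epsilon_{\Lambda_j}(s_j/3)=\Big(\sum_{n\in\mathbb Z}q^{n^2}\Big)^m-1\le(1+3q)^m-1\le6mq=\frac{b_j}8.$$

**Step 2: The recursion.** Let $r_1=1-(1-\beta)F*\varphi_{s_1}$. With $\delta_\lambda$ the unit mass at $\lambda$, define
$$\nu_j=|\Lambda_j|\sum_{\lambda\in\Lambda_j}\big(r_j(\lambda)-b_{j+1}\big)\delta_\lambda,\qquad r_{j+1}=(r_j-\nu_j)*\varphi_{s_{j+1}}.$$
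We show by induction that:

1. $r_j=1-\omega_j*\varphi_{s_j}$ for a nonnegative measure $\omega_j$;
2. $r_j\ge b_{j+1}$;
3. $r_j\le\frac32b_j$ if $j\ge2$.

These claims hold for $j=1$. Assume them for $j$. Then $\nu_j\ge0$, and the first claim holds for $j+1$ with $\omega_{j+1}=\omega_j*\varphi_{s_j}+\nu_j$. For a suitable $u=u(y,z)$,
$$\varphi_{s_j}(\lambda-y)\,\varphi_{s_{j+1}}(z-\lambda)=\varphi_{s_j+s_{j+1}}(z-y)\,\varphi_{s_j/3}(\lambda-u).$$
Write $r_j-b_{j+1}=(1-b_{j+1})-\omega_j*\varphi_{s_j}$, and apply Lemma 9(a) to each of the two terms. This gives
$$\big|\nu_j*\varphi_{s_{j+1}}-(r_j-b_{j+1})*\varphi_{s_{j+1}}\big|\le\epsilon_j\big(1+(1-r_j)*\varphi_{s_{j+1}}\big)\le2\epsilon_j.$$
Hence $|r_{j+1}-b_{j+1}|\le b_{j+1}/2$, which gives the other two claims for $j+1$.

Since $s_j=2s_{j+1}$, we have $r_j*\varphi_{s_j}=\nu_j*\varphi_{s_j}+r_{j+1}*\varphi_{s_{j+1}}$. Also, $r_j\to0$ uniformly. Therefore
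$$\sum_{i\ge j}\nu_i*\varphi_{s_i}=r_j*\varphi_{s_j}.\tag{A.3}$$
For $j=1$ this is (A.1), with $p_{j,\lambda}(z)=\nu_j(\{\lambda\})\varphi_{s_j}(z-\lambda)$ and zero terms omitted.

**Step 3: The entropy of one grid.** Let $\alpha_j=\sum_\lambda P_{j,\lambda}$, and suppose $\alpha_j>0$. Put $T=S+s_jI$ and $Q(\lambda)=\frac12(\lambda-z_0)^TT^{-1}(\lambda-z_0)$. Let $\mathcal E_j$ denote the mean under the distribution $P_{j,\lambda}/\alpha_j$ on $\Lambda_j$.

We have $P_{j,\lambda}\le|\Lambda_j|g_{z_0,T}(\lambda)$ and $e^{Q/2}g_{z_0,T}=2^{m/2}g_{z_0,2T}$. Jensen's inequality and Lemma 9(a) then give
$$\mathcal E_jQ\le2\log\mathcal E_je^{Q/2}\le m\log2+2\log\frac{1+\epsilon_j}{\alpha_j}.$$
The weights $|\Lambda_j|g_{z_0,T}(\lambda)/(1+\epsilon_j)$ sum to at most one, so the cross-entropy against them bounds the entropy of $P_{j,\lambda}/\alpha_j$. Using $2\pi s_j/h_j^2\le L_j$, we obtain
$$\sum_\lambda P_{j,\lambda}\log\frac1{P_{j,\lambda}}\le\alpha_j\Big[\mathcal R(S,s_jI)+\frac m2\log L_j+m\log2+3\log\frac{1+\epsilon_j}{\alpha_j}\Big].\tag{A.4}$$

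**Step 4: Summing over the grids.** By (A.3), $\alpha\ge\beta$, and $\sum_{i\ge j}\alpha_i\le3\beta2^{-j}$ for $j\ge2$. Hence $\sum_jj\alpha_j\le\frac52\alpha$. Comparison with the distribution $2^{-j}$ gives
$$\sum_j\alpha_j\log\frac1{\alpha_j}\le\alpha\log\frac1\alpha+\frac52\,\alpha\log2.$$
We also have
$$\mathcal R(S,s_jI)\le\mathcal R(S,sI)+\frac{mj}2\log2,\qquad\log L_j\le\log L_1+\frac{j-1}6,\qquad\epsilon_j\le\frac1{16}.$$
Summing (A.4) over $j$ now yields (A.2), since $\frac94\log2+\frac18<2$ and $\frac{15}2\log2+\frac3{16}<6$. ∎
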